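# Universality and Irrationality of Relaxed Lyapunov Functions for Polynomial Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed Lyapunov functions (RLFs) of a polynomial dynamical system (PDS) in a given template can be computed by quantifier elimination. We ask which sets of RLFs occur, and whether irrational coefficients are ever needed. We prove that, up to linear isomorphism, the non-empty cones of local quadratic RLFs of PDSs with integer coefficients are exactly the cones over non-empty bounded convex semi-algebraic sets defined over $\mathbb Q$. We also show that every real number field $K$ is needed. There is a planar PDS with integer coefficients and a global quadratic Lyapunov function such that the coefficients of each polynomial RLF, of any degree, generate a field containing $K$. In dimension $2+2[K:\mathbb Q]$ the same can be arranged for quotients of polynomials. An explicit planar system of degree 15 has the Lyapunov function $x^2+\sqrt[3]{2}\,xy+y^2$ and no polynomial RLF with rational coefficients.

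## I. Introduction

A polynomial Lyapunov function is a proof of stability that can be stored and checked exactly, so finding one is a basic task in the verification of dynamical systems. For polynomial dynamical systems (PDSs), Liu, Zhan and Zhao [1] introduced *relaxed Lyapunov functions* (RLFs), for which only the first non-zero Lie derivative has to be negative. They showed that quantifier elimination computes all real parameter values that turn a given template into an RLF. In their example, the template $x^2+ay^2$ yields the single value $a=1$.

This output raises two questions. First, what can the set of all RLFs of a given degree look like? Second, is it an accident that the value found is rational? An isolated solution could well be irrational, but one might hope that a template of higher degree always contains a rational one. If it does not, then every method that ends with a rational polynomial misses systems that the method of [1] can handle. This includes numerical search followed by rounding.

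In this paper we answer the first question for quadratic RLFs and the second for RLFs of all degrees. Our systems have integer coefficients, and Lyapunov functions are local unless we call them global.

The quadratic RLFs of a PDS form a cone over a bounded convex semi-algebraic set defined over $\mathbb Q$. We prove that every non-empty set of this kind occurs, including those that are neither open nor closed (Theorem 8). In our construction, even a non-quadratic analytic RLF must encode a point of the prescribed set in its coefficients. This lets us determine which non-empty families of fields arise as the coefficient fields of RLFs of bounded degree (Theorem 10).

In particular, any prescribed real number field can be unavoidable at every degree. We show that this happens in each of the following settings, with a separate system for each:

- planar systems (Theorem 11);
- globally exponentially stable planar systems, if a global polynomial Lyapunov function is wanted (Theorem 12);
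- systems of higher dimension, even if quotients of polynomials are allowed (Theorem 13);
- systems of degree two, in higher dimension (Theorem 14).

**Related Work.** Many stable PDSs without polynomial Lyapunov functions are known. Global examples appear in [2] and, with exponential stability, in [3]. A local example with rational coefficients is given in [4], a homogeneous planar one in [5], and a planar cubic without any continuous semi-algebraic Lyapunov function in [6]. In those examples the certificate fails to exist over $\mathbb R$. Our systems have polynomial certificates over $\mathbb R$, and the obstruction is arithmetic. To our knowledge no such example was known. We borrow from [4], [5] the standard step of passing to the lowest homogeneous part of a candidate. Quotients of polynomials are studied as Lyapunov functions in [7].

The closest arithmetic result is Scheiderer's theorem [8] that a rational polynomial can be a sum of squares over $\mathbb R$ without being one over $\mathbb Q$. Under strict feasibility, by contrast, rounding succeeds [9]. Scheiderer's obstruction concerns one finite-dimensional feasibility problem, and by Artin's theorem it disappears when denominators are allowed. Ours covers all degrees at once, and in Theorem 13 it survives denominators. The descent through affine hulls in Theorem 10(a) follows an idea used to find rational points of convex sets [10].

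We use the word "universality" in the spirit of Mnëv [11]. Our consequence for linear matrix inequalities relies on [12]. Theorem 5 is a penalty argument of the same kind as Finsler's lemma, and Theorem 14 uses quadratization with stabilizing terms, as in [13].

**Structure:** Section II collects the background. Section III constructs PDSs with prescribed dynamics on an algebraic set. Section IV proves universality, and Section V treats coefficient fields. Section VI gives an explicit example that can be checked independently of the general constructions. Section VII concludes.

## II. Theoretical Foundations

### A. Semi-algebraic Sets

A set is *$\mathbb Q$-semi-algebraic* if it is a Boolean combination of polynomial inequalities with rational coefficients. By the Tarski–Seidenberg theorem, the same class results if we allow quantifiers and real algebraic constants. Every non-empty set of this class has a point with algebraic coordinates. We use three further facts from [14].

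- **(F1)** A closed $\mathbb Q$-semi-algebraic set is a finite union of sets $\{g_1\ge0,\dots,g_l\ge0\}$, where the $g_i$ have real algebraic coefficients (Theorem 2.7.2, applied over the real algebraic numbers).
- **(F2)** A continuous semi-algebraic function on a closed semi-algebraic set is bounded by $c(1+\|\mathbf x\|^2)^j$ for some $c,j\in\mathbb N$ (Proposition 2.6.2).
- **(F3)** A continuous semi-algebraic function on a compact semi-algebraic set is Hölder continuous (by Łojasiewicz's inequality, Corollary 2.6.7).

The next two statements are also standard. We prove them in the form we need.

**Theorem 1 (Uniform Exponent).** *Let $\varphi:T\times(0,1)\to[0,1]$ be semi-algebraic. There is a positive integer $\ell$ such that, for each $a\in T$, if $\varphi(a,r)>0$ for all small $r$, then $\varphi(a,r)\ge r^\ell$ for all small $r$.*

*Proof.* Describe the graph of $\varphi$ by sign conditions on polynomials $P_i(a,r,v)$, and let $D$ be the sum of their degrees. Fix $a$ as in the statement. Let $P(r,v)$ be the product of those $P_i(a,\cdot,\cdot)$ that are not identically zero. All signs are locally constant where $P\ne0$, and the graph of $\varphi(a,\cdot)$ has empty interior. Hence $P$ vanishes on this graph.

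Divide $P$ by the largest possible power of $v$. Then $P(r,0)\not\equiv0$, and still $P(r,\varphi(a,r))=0$ for small $r$. So $c\,r^D\le|P(r,0)|\le c'\varphi(a,r)$ for small $r$, with $c,c'>0$. Take $\ell=D+1$. ∎

**Theorem 2 (Lifting).** *Let $S\subset\mathbb R^j$ be non-empty, compact and $\mathbb Q$-semi-algebraic. For every large $m$ there are $h\in\mathbb Q[\zeta_1,\dots,\zeta_m]$ and $R\in\mathbb N$ such that $Y=\{h=0\}\subset\mathbb R^m$ lies on the sphere $\|\zeta\|=R$, and the projection of $Y$ to the first $j$ coordinates is $S$.*

*Proof.* Write $S$ as in (F1), with all coefficients in $\mathbb Q[\theta]$ for one real algebraic number $\theta$. Treat $\theta$ as a new variable, constrained by its minimal polynomial and a closed isolating interval with rational endpoints. Replace each inequality $g\ge0$ by $g=\eta^2$ with a new variable $\eta$. In each piece of the union, set the variables that it does not use to zero.

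The union is now a bounded real algebraic set defined over $\mathbb Q$ that projects onto $S$. Add one more variable and the equation $\|\zeta\|^2=R^2$, with $R$ large. Pad with variables equal to zero, and take for $h$ the sum of the squares of the equations. ∎

### B. Dynamical Systems and Lyapunov Functions

An *integer PDS* is a system $\dot{\mathbf x}=\mathbf f(\mathbf x)$ with $\mathbf f\in\mathbb Z[\mathbf x]^n$ and $\mathbf f(\mathbf 0)=\mathbf 0$. We write $L_{\mathbf f}V=\nabla V\cdot\mathbf f$, and $L_A$ for the Lie derivative along a linear field $A\mathbf x$.

**Definition 3.** Let $V$ be analytic near $\mathbf 0$, with $V(\mathbf 0)=0$. Suppose that on some punctured neighbourhood of $\mathbf 0$ we have $V>0$ together with one of the conditions below. Then $V$ is

- a *weak Lyapunov function* if $L_{\mathbf f}V\le0$;
- an *RLF* [1] if at each point the sequence $L_{\mathbf f}V,L^2_{\mathbf f}V,\dots$ has a non-zero term and the first such term is negative;
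- a *strict Lyapunov function* if $L_{\mathbf f}V<0$.

We call $V$ *global* if the neighbourhood can be taken to be $\mathbb R^n$. We say that $V$ is *over* a field $F\subseteq\mathbb R$ if its Taylor coefficients at $\mathbf 0$ lie in $F$.

Strict implies relaxed, and relaxed implies weak. We will prove existence for strict functions and non-existence for weak ones, so our constructions apply to all three notions. A global strict quadratic Lyapunov function implies global asymptotic stability. Multiplying $\mathbf f$ by a positive integer changes none of these notions, so denominators can always be cleared.

The *lowest form* of an analytic function is the first non-zero homogeneous part of its Taylor series. The lowest form of a weak Lyapunov function is non-negative, so its degree is even and at least two.

**Theorem 4.** *For an integer PDS, the polynomial RLFs of degree at most $D$ form a convex $\mathbb Q$-semi-algebraic set that is closed under multiplication by positive numbers.*

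*Proof.* Sequences whose first non-zero term is negative are closed under sums and positive multiples. The main theorem of [1] expresses "$p$ is an RLF on the ball of radius $r$" as a first-order formula in $r$ and the coefficients of $p$. For an integer PDS this formula has integer coefficients. It remains to quantify over $r>0$. ∎

## III. Prescribing the Dynamics on an Algebraic Set

Our systems follow a stable linear field, up to a change of time and a small error, except very near an algebraic set $Z$. On $Z$ they follow a field of our choice.

**Theorem 5 (Extension Theorem).** *Let $H\in\mathbb Q[\mathbf x]$ be non-zero and non-negative, with real zero set $Z$. Let $\mathbf g\in\mathbb Q[\mathbf x]^n$ and $A\in\mathbb Q^{n\times n}$. Call a positive definite quadratic form $V$ admissible if $L_AV$ is negative definite and $L_{\mathbf g}V<0$ at all points of $Z\setminus\{\mathbf 0\}$ near $\mathbf 0$.*

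*Suppose that $V_0$ is admissible and that $L_{\mathbf g}V_0<0$ on all of $Z\setminus\{\mathbf 0\}$. Then there is an integer PDS $\mathbf f$ such that:*

- *(a) every admissible form is a strict Lyapunov function, and $V_0$ is a global one;*
- *(b) $\mathbf f=c\|\mathbf x\|^{2N}\mathbf g$ on $Z$, for some positive integers $c$ and $N$;*
- *(c) the lowest form of $\mathbf f$ is $H_*(\mathbf x)A\mathbf x$ for a non-zero form $H_*\ge0$, and the lowest form $U$ of any weak Lyapunov function satisfies $L_AU\le0$.*

*Proof.* For a quadratic form $V$, put
$$\varphi(V,r)=\min\big(\{1\}\cup\{H(\mathbf x):\|\mathbf x\|=r,\ L_{\mathbf g}V(\mathbf x)\ge0\}\big).$$
If $V$ is admissible, then $\varphi(V,r)>0$ for small $r$, by compactness. Take $\ell$ from Theorem 1 and fix $N$ with $2N>\max(\ell+2,\deg H+1)$. Up to clearing denominators, the system is
$$\mathbf f=\psi H\,A\mathbf x+\|\mathbf x\|^{2N}\mathbf g,$$
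where $\psi\ge1$ is an integer polynomial chosen below. This gives (b).

Let $V$ be admissible and $\mathbf x\ne\mathbf 0$. If $L_{\mathbf g}V(\mathbf x)<0$, then $L_{\mathbf f}V(\mathbf x)<0$. If $L_{\mathbf g}V(\mathbf x)\ge0$ and $\mathbf x$ is small, then $H(\mathbf x)\ge\|\mathbf x\|^\ell$, and
$$L_{\mathbf f}V(\mathbf x)\le-c_1\|\mathbf x\|^{\ell+2}+c_2\|\mathbf x\|^{2N}<0 .$$
The positive constants and the radius depend on $V$ but not on $\psi$.

Let $r_0$ be this radius for $V_0$. On the closed set $\{\|\mathbf x\|\ge r_0,\ L_{\mathbf g}V_0\ge0\}$ we have $H>0$. By (F2) we can choose $\psi\ge1$ larger than $\|\mathbf x\|^{2N}L_{\mathbf g}V_0/(-H\,L_AV_0)$ on that set. This proves (a).

Since $2N>\deg H+1$, the lowest form of $\mathbf f$ is $H_*A\mathbf x$, where $H_*$ is a positive multiple of the lowest form of $H$. Let $W$ be a weak Lyapunov function with lowest form $U$. Divide $L_{\mathbf f}W(\lambda\mathbf x)\le0$ by $\lambda^{\deg H_*+\deg U}$ and let $\lambda\downarrow0$. We obtain $H_*L_AU\le0$. As $H_*>0$ on a dense set, (c) follows. ∎

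We now choose $A$ so that part (c) prevents a lowest form from vanishing in rational directions.

**Theorem 6 (Positivity Theorem).** *If $n+1$ is prime, there is $A\in\mathbb Z^{n\times n}$ such that:*

- *(a) $L_A(\mathbf x^TP\mathbf x)$ is negative definite for every symmetric $P$ with eigenvalues in $[\frac12,\frac32]$;*
- *(b) every non-zero form $U\ge0$ with $L_AU\le0$ is positive on $\mathbb Q^n\setminus\{\mathbf 0\}$.*

*Proof.* Let $B$ be the companion matrix of $1+t+\dots+t^n$. Put $A=B-\kappa I$ with an integer $\kappa>3\|B\|$. Then $L_A(\mathbf x^TP\mathbf x)\le(3\|B\|-\kappa)\|\mathbf x\|^2$, which gives (a).

Suppose that $U(\mathbf a)=0$ for a rational $\mathbf a\ne\mathbf 0$. Then $U(e^{tA}\mathbf a)=0$ for all $t\ge0$, and by homogeneity $U(e^{tB}\mathbf a)=0$. The characteristic polynomial of $B$ is irreducible over $\mathbb Q$, so $\mathbf a$ is a cyclic vector. Hence its coordinates $a_1,\dots,a_n$ in a complex eigenbasis of $B$ are all non-zero.

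The eigenvalues are $\omega,\dots,\omega^n$ for a primitive $(n+1)$-th root of unity $\omega$, and they are linearly independent over $\mathbb Q$. Write $U=\sum_\nu c_\nu z^\nu$ in the eigenbasis. Then
$$\sum_\nu c_\nu a^\nu\exp\Big(t\sum_j\nu_j\omega^j\Big)=0\qquad(t\ge0),$$
and the exponents are pairwise distinct. So all $c_\nu$ vanish, a contradiction. ∎

## IV. Universality of RLFs for PDSs

### A. Describing a Convex Set by Moving Half-spaces

A convex set that is not closed is not an intersection of closed half-spaces. We describe it by half-spaces that depend on a small parameter.

**Theorem 7.** *Let $C\subset\mathbb R^k$ be bounded, convex and $\mathbb Q$-semi-algebraic, and let $\mathbf u_0\in C$ have algebraic coordinates. There are a compact $\mathbb Q$-semi-algebraic set $S\subset[0,1]\times\mathbb R\times\mathbb R^k$ and a positive integer $\ell$ such that:*

- *(a) if $\mathbf u\in C$, then $\xi\cdot\mathbf u\le b$ for all $(\epsilon,b,\xi)\in S$ with $\epsilon$ small enough, and for $\mathbf u=\mathbf u_0$ this holds on all of $S$;*
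- *(b) if $\mathbf u\notin C$, then for every small $\epsilon>0$ there is $(\epsilon,b,\xi)\in S$ with $\xi\cdot\mathbf u-b\ge\epsilon^\ell$.*

*Proof.* Write $C$ as a finite union of sets $\{g=0,\ g_1>0,\dots,g_l>0\}$ with rational coefficients. Let $C_\epsilon$ be the convex hull of $\mathbf u_0$ and the corresponding sets $\{g=0,\ g_1\ge\epsilon,\dots,g_l\ge\epsilon\}$. The sets $C_\epsilon$ are compact, they grow as $\epsilon\downarrow0$, and their union is $C$. By Carathéodory's theorem they form a $\mathbb Q$-semi-algebraic family. Let $S$ be the closure of
$$\Big\{(\epsilon,b,\xi):0<\epsilon\le1,\ \|\xi\|=1,\ b=\max_{\mathbf v\in C_\epsilon}\xi\cdot\mathbf v\Big\}.$$

If $\mathbf u\in C_{\epsilon_0}$, then $\xi\cdot\mathbf u\le b$ on the part of $S$ where $\epsilon<\epsilon_0$. Also, $\mathbf u_0$ lies in every $C_\epsilon$. This proves (a).

If $\mathbf u\notin C$, then $\operatorname{dist}(\mathbf u,C_\epsilon)>0$ for all $\epsilon>0$. Apply Theorem 1 to $\min(1,\operatorname{dist}(\mathbf u,C_\epsilon))$. The distance is then at least $\epsilon^\ell$ for small $\epsilon$, with $\ell$ independent of $\mathbf u$. The supporting half-space of $C_\epsilon$ at its point nearest to $\mathbf u$, with normal pointing to $\mathbf u$, gives (b). ∎

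### B. The Universality Theorem

**Theorem 8 (Main Result).** *Let $k\ge1$, and let $C\subseteq\{\mathbf u\in\mathbb R^k:\|\mathbf u\|\le\frac12\}$ be non-empty, convex and $\mathbb Q$-semi-algebraic. For some $m$ there is a globally asymptotically stable integer PDS in the variables $\mathbf x=(s,\mathbf y,\mathbf w)\in\mathbb R\times\mathbb R^k\times\mathbb R^m$ with the following properties, where*
$$p_{\mathbf u}(\mathbf x)=\|\mathbf x\|^2+2s\,\mathbf u\cdot\mathbf y .$$

- *(a) Its quadratic RLFs are exactly the forms $\lambda p_{\mathbf u}$ with $\lambda>0$ and $\mathbf u\in C$. All of them are strict, and there are no other quadratic weak Lyapunov functions.*
- *(b) If it has an analytic weak Lyapunov function over a field $F$, then $C\cap F^k\ne\emptyset$.*

The idea is to place the half-spaces of Theorem 7 on a thin horn tangent to the $s$-axis. The gradient of a Lyapunov function has almost constant direction across the horn, so that one direction is tested against all the half-spaces.

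*Proof.* Fix an algebraic point $\mathbf u_0\in C$ and take $S,\ell$ from Theorem 7. Take $Y,h,R$ from Theorem 2, choosing $m$ so that $n+1$ is prime, where $n=1+k+m$. Write points of $Y$ as $\zeta=(\epsilon,b,\xi,\dots)$. Let $\mathbf e_0,\dots,\mathbf e_{n-1}$ be the standard basis, so that $\mathbf e_0$ corresponds to $s$ and $\mathbf e_1,\dots,\mathbf e_k$ to $\mathbf y$.

*Step 1: the horn.* Let $Z_0$ be defined by the polynomial equations
$$\mathbf y=\mathbf 0,\qquad\|\mathbf w\|^2=R^2s^4,\qquad s^{2\deg h}h(\mathbf w/s^2)=0,\qquad w_1^{\ell+1}=s^{2\ell+3}.$$
If $s=0$, the first two equations force $\mathbf x=\mathbf 0$. So the non-zero points of $Z_0$ are exactly
$$\mathbf x=(s,\mathbf 0,s^2\zeta),\qquad\zeta\in Y,\quad s=\epsilon^{\ell+1}>0. \tag{1}$$
Put $\mathbf g_0=(-w_2-s^3,\ (w_3,\dots,w_{k+2}),\ \mathbf 0)$. At the point (1),
$$\mathbf g_0=s^2(-b-s,\ \xi,\ \mathbf 0),\qquad L_{\mathbf g_0}p_{\mathbf u}=2s^3(\xi\cdot\mathbf u-b-s). \tag{2}$$

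*Step 2: the lines.* Consider the following pairs $(\mathbf a,\mathbf v)$:
$$\begin{aligned}
&(\mathbf e_1+\mathbf e_j,\ \mathbf e_1-\mathbf e_j)&&\text{for } j\ne1,\\
&(\mathbf e_i+2\mathbf e_j,\ 2\mathbf e_i-\mathbf e_j)&&\text{for } 1\le i<j,\\
&(\mathbf e_j,\ \mathbf e_0)&&\text{for } j>k.
\end{aligned}$$
For a symmetric matrix $P$, the equations $\mathbf a^TP\mathbf v=0$ say in turn that all diagonal entries agree, that $P_{ij}=0$ for $1\le i<j$, and that $P_{0j}=0$ for $j>k$. Every $p_{\mathbf u}$ satisfies them. Conversely, a positive definite form that satisfies them equals $\lambda p_{\mathbf u}$ for some $\lambda>0$ and $\mathbf u\in\mathbb R^k$.

Number the pairs by $i\ge1$, and put $Z_i=\mathbb R\mathbf a_i$ and $\mathbf g_i=\mathbf v_i-\mathbf x$. For $V=\mathbf x^TP\mathbf x$,
$$L_{\mathbf g_i}V(\sigma\mathbf a_i)=2\sigma\,\mathbf a_i^TP\mathbf v_i-2\sigma^2V(\mathbf a_i). \tag{3}$$
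The lines are distinct, and each $\mathbf a_i$ has $s=0$ or $\mathbf y\ne\mathbf 0$. Hence any two of $Z_0,Z_1,\dots$ meet only at $\mathbf 0$.

*Step 3: the system.* Let $H_i$ be the sum of the squares of rational equations for $Z_i$, and put
$$H=\prod_iH_i,\qquad\mathbf g=\sum_i\Big(\prod_{j\ne i}H_j\Big)\mathbf g_i .$$
On $Z_i\setminus\{\mathbf 0\}$ the field $\mathbf g$ is a positive multiple of $\mathbf g_i$. Take $A$ from Theorem 6. For $\mathbf u\in C$, the matrix of $p_{\mathbf u}$ has eigenvalues in $[\frac12,\frac32]$. By (2), (3) and Theorem 7(a), each such $p_{\mathbf u}$ is admissible, and $V_0=p_{\mathbf u_0}$ satisfies the global hypothesis of Theorem 5.

Let $\mathbf f$ be the resulting PDS. It is globally asymptotically stable, and every $p_{\mathbf u}$ with $\mathbf u\in C$ is a strict Lyapunov function.

*Step 4: proof of (b).* Let $W$ be a weak Lyapunov function over $F$, with lowest form $U$ of degree $d$. By Theorems 5(c) and 6(b) and Euler's identity, $\partial_sU(\mathbf e_0)=d\,U(\mathbf e_0)>0$. So we can define
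$$\mathbf u(W)=\nabla_{\mathbf y}U(\mathbf e_0)\,/\,\partial_sU(\mathbf e_0)\in F^k .$$
Since $Y$ is bounded, at the points (1) we have $\nabla W=s^{d-1}(\nabla U(\mathbf e_0)+O(s))$, uniformly in $\zeta$. By (2),
$$L_{\mathbf g_0}W=s^{d+1}\,\partial_sU(\mathbf e_0)\,\big(\xi\cdot\mathbf u(W)-b+O(\epsilon^{\ell+1})\big).$$
By Theorem 5(b), the left side is non-positive for small $\epsilon$. If $\mathbf u(W)\notin C$, then Theorem 7(b) supplies points (1) with arbitrarily small $\epsilon$ at which $\xi\cdot\mathbf u(W)-b\ge\epsilon^\ell$. The right side is positive there. Hence $\mathbf u(W)\in C$.

*Step 5: proof of (a).* Let $V=\mathbf x^TP\mathbf x$ be a weak Lyapunov function. By Theorem 5(b), expression (3) is non-positive for small $\sigma$ of both signs. So $\mathbf a_i^TP\mathbf v_i=0$ for all $i$, and $V=\lambda p_{\mathbf u}$ by Step 2. Finally, $\mathbf u=\mathbf u(V)\in C$ by Step 4. ∎

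Recall that a *spectrahedral shadow* is a linear image of the solution set of a linear matrix inequality.

**Corollary 9.** *Up to linear isomorphism of their spans, the non-empty sets of all quadratic RLFs of integer PDSs are exactly the cones*
$$\{\lambda(1,\mathbf u):\lambda>0,\ \mathbf u\in C\},$$
*where $C$ is non-empty, bounded, convex and $\mathbb Q$-semi-algebraic. For some globally asymptotically stable integer PDS, neither this cone nor its closure is a spectrahedral shadow.*

*Proof.* Quadratic RLFs are positive definite, so those of trace one form a bounded set. With Theorem 4 this gives one direction. The other follows from Theorem 8(a) after a rational dilation of $C$.

The cone of non-negative ternary sextics is not a spectrahedral shadow [12, Corollary 4.25]. Let $C$ be its compact base of forms with mean one on the unit sphere, which is $\mathbb Q$-semi-algebraic. A semidefinite representation of $C$ would homogenize to one of the cone, so $C$ has none. But $C$ is affinely isomorphic to an affine section of the corresponding cone of RLFs, and of its closure. ∎

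## V. The Coefficient Fields of RLFs

A *real number field* is a subfield of $\mathbb R$ of finite degree over $\mathbb Q$. Throughout, $F$ ranges over all subfields of $\mathbb R$.

### A. Classification

**Theorem 10.**

- *(a) For every integer PDS and every $D$ there is a finite, possibly empty, list of real number fields such that a polynomial RLF of degree at most $D$ exists over $F$ if and only if $F$ contains a field of the list.*
- *(b) For any real number fields $K_1,\dots,K_r$ with $r\ge1$, there is a globally asymptotically stable integer PDS that has a strict quadratic Lyapunov function over each $K_i$, and no analytic weak Lyapunov function over a field containing none of them.*

*Proof.* (a) By Theorem 4, it suffices to find such a list for the condition $C\cap F^k\ne\emptyset$, where $C\subseteq\mathbb R^k$ is convex and $\mathbb Q$-semi-algebraic. We use induction on $\dim C$. The empty set has the empty list.

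The affine hull $\Lambda$ of $C$ is given by linear equations with real algebraic coefficients. Let $\Omega\subset\mathbb C$ be a finite Galois extension of $\mathbb Q$ containing these coefficients. For each of the finitely many subfields $E\subseteq\Omega\cap\mathbb R$, split the equations into components along a basis of $\Omega$ over $E$. The components have coefficients in $E$ and define a real affine subspace $\Lambda_E\subseteq\Lambda$.

If $\Lambda_E=\Lambda$, then the points of $\Lambda$ with coordinates in $E$ are dense in $\Lambda$, so one lies in the relative interior of $C$. In this case put $E$ on the list. Otherwise, add the list of $C\cap\Lambda_E$, which has smaller dimension. Then $C$ has a point over every listed field.

Conversely, let $\mathbf u\in C\cap F^k$ and $E=F\cap\Omega$. Since $\Omega/E$ is Galois, a basis of $\Omega$ over $E$ remains linearly independent over $F$. Therefore $\mathbf u\in\Lambda_E$, and in either case $F$ contains a listed field.

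(b) Write $K_i=\mathbb Q(\alpha_i)$, and let
$$C=\Big\{(\lambda_1,\dots,\lambda_r,\lambda_1\alpha_1,\dots,\lambda_r\alpha_r):\lambda_i\ge0,\ \sum_i\lambda_i=1\Big\}.$$
The $i$-th vertex of this simplex has coordinates in $K_i$. A point with coordinates in $F$ has some $\lambda_i\ne0$, and then $\alpha_i\in F$. Apply Theorem 8 to a rational dilation of $C$. ∎

For instance, a PDS can have RLFs over $\mathbb Q(\sqrt2)$ and over $\mathbb Q(\sqrt3)$ but none over $\mathbb Q$. So there need not be a smallest coefficient field.

### B. Planar Systems

Fix a real number field $K$ of degree $m$. Since $K$ is dense in $K\otimes_{\mathbb Q}\mathbb R$, we can choose $\delta\in K$ with $\frac14<\delta<\frac12$ such that $|\tau(\delta)+\frac18|<\frac18$ for every embedding $\tau:K\to\mathbb C$ other than the inclusion. These other conjugates have negative real part and modulus less than $\delta$. Let $\mu$ be the monic minimal polynomial of $\delta$. Then
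$$\mathbb Q(\delta^j)=K\ \text{ for all } j\ge1,\qquad\{t\in\mathbb R:\mu(t^2)=0\}=\{\pm\sqrt\delta\}. \tag{4}$$

**Theorem 11.** *There is a planar integer PDS that has a global strict quadratic Lyapunov function over $K$, and has an analytic weak Lyapunov function over $F$ only if $F\supseteq K$.*

*Proof.* Put
$$V=x^2+2\delta xy+y^2,\qquad H=\big(x^{4m}\mu(y^2/x^4)\big)^2,\qquad\mathbf g=(-y^2-2x^5,\ x^4-2x^4y).$$
By (4), the zero set $Z$ of $H$ consists of the parabolas $y=tx^2$ with $t=\pm\sqrt\delta$. On $Z$ we have $\mathbf g=x^4\big((-\delta,1)-2(x,y)\big)$. Since $V\ge(1-\delta^2)x^2$, on $Z\setminus\{\mathbf 0\}$ we get
$$L_{\mathbf g}V=x^4\big(2(1-\delta^2)y-4V\big)\le(1-\delta^2)(2t-4)x^6<0 .$$
Apply Theorem 5 with $V_0=V$ and with $A$ from Theorem 6 for $n=2$.

Let $W$ be a weak Lyapunov function over $F$, with lowest form $U$ of even degree $d$. Theorems 5(c) and 6(b) give $\partial_xU(1,0)>0$. On $Z$, for small $x\ne0$,
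$$0\ge L_{\mathbf g}W=x^{d+3}\big(\partial_yU(1,0)-\delta\,\partial_xU(1,0)+O(x)\big). \tag{5}$$
The exponent $d+3$ is odd and $x$ takes both signs. Hence $\delta=\partial_yU(1,0)/\partial_xU(1,0)\in F$. ∎

Dimension two is minimal, because $x^2$ is a Lyapunov function of every asymptotically stable scalar PDS. A local obstruction also requires a Jacobian at $\mathbf 0$ that is not Hurwitz, since otherwise the Lyapunov equation supplies a rational quadratic form. For global certificates, even exponential stability does not remove the obstruction.

**Theorem 12.** *There are a planar integer PDS $\hat{\mathbf f}$ and a positive definite quadratic form $V$ over $K$ with $L_{\hat{\mathbf f}}V\le-2V$ on $\mathbb R^2$, such that a global weak polynomial Lyapunov function exists over $F$ only if $F\supseteq K$.*

*Proof.* We move the obstruction to infinity. Take $\mathbf f$ and $V$ from the proof of Theorem 11, write $\mathbf z=\mathbf x/\|\mathbf x\|^2$, and put
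$$\hat{\mathbf f}(\mathbf x)=\|\mathbf x\|^{2D}\mathbf f(\mathbf z)-\mathbf x .$$
Here $D\ge\max(\deg\mathbf f,N+3)$, with $N$ as in the proof of Theorem 5. This is an integer PDS, and
$$L_{\hat{\mathbf f}}V(\mathbf x)=\|\mathbf x\|^{2D+2}(L_{\mathbf f}V)(\mathbf z)-2V(\mathbf x)\le-2V(\mathbf x).$$

Let $W$ be a global weak polynomial Lyapunov function over $F$. Its *highest* homogeneous part $U$ is non-negative and has even degree $d$. Substitute $\mathbf x=\mathbf z/\|\mathbf z\|^2$ into $L_{\hat{\mathbf f}}W\le0$ and multiply by $\|\mathbf z\|^{2D+2d-2}$. As $\mathbf z\to\mathbf 0$, this gives
$$\big(\nabla U(\mathbf z)+O(\|\mathbf z\|^{d})\big)\cdot\big(\mathbf f(\mathbf z)+O(\|\mathbf z\|^{2N+5})\big)\le0 .$$
The lowest order terms give $H_*L_AU\le0$. So $L_AU\le0$, and $\partial_xU(1,0)>0$ by Theorem 6(b). For $\mathbf z=(x,tx^2)\in Z$, divide the inequality by $c\|\mathbf z\|^{2N}$ and use Theorem 5(b). It then says that the last expression in (5) is non-positive. As before, $\delta\in F$. ∎

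### C. Quotients of Polynomials

The gradient of a quotient of polynomials can turn quickly near a curve, so the preceding arguments do not apply to quotients. We use a different mechanism: trajectories that carry the *value* of a Lyapunov function from one coordinate axis to another and back.

**Theorem 13.** *There is an integer PDS $\mathbf f$ of dimension $2+2[K:\mathbb Q]$ with a global strict quadratic Lyapunov function over $K$ and the following property. Let $W=P/Q$ with $P,Q\in F[\mathbf x]$. Suppose that $Q\ne0$, $W>0$ and $L_{\mathbf f}W\le0$ on a punctured neighbourhood of $\mathbf 0$, and that $W\to0$ at $\mathbf 0$. Then $F\supseteq K$.*

*Proof.* Use variables $(x,y,\mathbf w)\in\mathbb R^2\times\mathbb R^{2m}$. Put $\zeta(t)=(1,t,\dots,t^{2m-1})$. Let $M$ be the companion matrix of $\mu(t^2)$, arranged so that $M\zeta(t)=t\zeta(t)$ at each root $t$. By (4), its real eigenvectors are the multiples of $\zeta(\pm\sqrt\delta)$. Hence the zero set $Z$ of the non-negative polynomial
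$$H=(w_1-xy)^2+\|\mathbf w\|^2\|M\mathbf w\|^2-(\mathbf w\cdot M\mathbf w)^2$$
is the union of the two surfaces $Z_t=\{\mathbf w=xy\,\zeta(t)\}$ with $t=\pm\sqrt\delta$. Writing $r^2=x^2+y^2$, put
$$\mathbf g=\big(-y(M^3\mathbf w)_1,\ x(M\mathbf w)_1,\ x^2M\mathbf w-y^2M^3\mathbf w\big)-4r^4(x,y,2\mathbf w).$$
On $Z_t$ this field reads
$$\dot x=-x(t\delta y^2+4r^4),\qquad\dot y=y(tx^2-4r^4),\qquad\dot{\mathbf w}=(tx^2-t\delta y^2-8r^4)\mathbf w, \tag{6}$$
so it is tangent to $Z_t$.

Let $E=x^2+\delta y^2$ and $V=E+\|\mathbf w\|^2$. We have $E\ge r^2/4$. On $Z$ we also have $\|\mathbf w\|^2\le r^4/2$, because $\|\zeta(t)\|^2\le1/(1-\delta)\le2$. Therefore, on $Z$,
$$L_{\mathbf g}V\le-8r^4E+2r^2\|\mathbf w\|^2\le-r^6 .$$
Apply Theorem 5 with $A=-I$ and $V_0=V$. By part (b) of that theorem, the orbits of (6) in $Z\setminus\{\mathbf 0\}$ are orbits of $\mathbf f$ with the same orientation.

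Let $W$ be as in the statement, and set $W(\mathbf 0)=0$. As $s\downarrow0$,
$$W(s,0,\mathbf 0)\sim c_1s^{d_1},\qquad W(0,s,\mathbf 0)\sim c_2s^{d_2},$$
with positive $c_1,c_2\in F$ and integers $d_1,d_2\ge1$. By (F3), $W$ is Hölder continuous near $\mathbf 0$ with some exponent $\gamma>0$. Fix an integer $j$ with $j\gamma>\max(d_1,d_2)$.

In the invariant quadrant $x,y>0$, equations (6) give
$$\big(\log(y/x)\big)^{\boldsymbol\cdot}=tE,\qquad 0<(1/E)^{\boldsymbol\cdot}=8r^4/E\le128E .$$
Since $|t|>\frac12$, the change of $1/E$ along an orbit is at most $256$ times the absolute change of $\log(y/x)$.

Take $t=\sqrt\delta$ and start on $Z_t$ at the point with $E=s^2$ and $y/x=s^j$. As long as $y/x\le s^{-j}$, we have $1/E=s^{-2}+O(\log(1/s))$. So $\log(y/x)$ grows at a rate bounded below, and the orbit reaches $y/x=s^{-j}$. At that moment $E=s_1^2$ with $s_1\sim s$.

This orbit segment stays within $O(s)$ of $\mathbf 0$. Its endpoints lie within $O(s^j)$ of $(s,0,\mathbf 0)$ and $(0,\delta^{-1/2}s_1,\mathbf 0)$. Since $W$ does not increase along it, the choice of $j$ gives
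$$c_1s^{d_1}\ge(1+o(1))\,c_2\,\delta^{-d_2/2}s^{d_2}.$$
For $t=-\sqrt\delta$ the orbits run from the $y$-axis towards the $x$-axis, and the same argument gives the reverse inequality. Hence $d_1=d_2$ and $\delta^{d_1}=(c_2/c_1)^2\in F$. By (4), $K\subseteq F$. ∎

### D. Systems of Degree Two

Asymptotically stable linear integer systems have Lyapunov functions over $\mathbb Q$, so the degree in the next theorem is minimal. The theorem makes no claim of global stability.

**Theorem 14.** *For any real number fields $K_1,\dots,K_r$ with $r\ge1$, there is an integer PDS of degree at most two that has a strict polynomial Lyapunov function over each $K_i$, and no analytic weak Lyapunov function over a field containing none of them.*

*Proof.* Let $\mathbf f$ be given by Theorem 10(b), and let $D=\deg\mathbf f$. Introduce a variable $v_\beta$ for each monomial $\mathbf x^\beta$ with $1\le|\beta|\le D$, identifying those of degree one with the $x_i$.

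Under the substitution $v_\beta=\mathbf x^\beta$, the field $\mathbf f$ is the value of an integer linear map $\Phi(\mathbf v)$. For $|\beta|\ge2$, the monomials of $L_{\mathbf f}\mathbf x^\beta$ have degrees between $2$ and $2D-1$, so $L_{\mathbf f}\mathbf x^\beta$ is the value of an integer quadratic form $Q_\beta(\mathbf v)$. Choose factorizations $\mathbf x^\beta=x_i\mathbf x^{\beta'}$ and consider
$$\dot{\mathbf x}=\Phi(\mathbf v),\qquad\dot v_\beta=Q_\beta(\mathbf v)-v_\beta+x_iv_{\beta'}\quad(|\beta|\ge2).$$
In the coordinates $z_\beta=v_\beta-\mathbf x^\beta$ this system becomes
$$\dot{\mathbf x}=\mathbf f(\mathbf x)+O(\|\mathbf z\|),\qquad\dot{\mathbf z}=-\mathbf z+O\big((\|\mathbf x\|+\|\mathbf z\|)\|\mathbf z\|\big).$$
The set $\mathbf z=\mathbf 0$ is invariant and carries $\mathbf f$. So a weak Lyapunov function over $F$ restricts to one for $\mathbf f$ over $F$.

Conversely, let $V$ be a strict quadratic Lyapunov function of $\mathbf f$ over $K_i$. By Theorem 1, $L_{\mathbf f}V\le-\|\mathbf x\|^\ell$ near $\mathbf 0$ for some $\ell$. Near the origin, the derivative of $V^j+\|\mathbf z\|^2$ is at most
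$$-c_1\|\mathbf x\|^{2j-2+\ell}+c_2\|\mathbf x\|^{2j-1}\|\mathbf z\|-\|\mathbf z\|^2,\qquad c_1,c_2>0 .$$
The middle term is at most $\frac12\|\mathbf z\|^2+\frac12c_2^2\|\mathbf x\|^{4j-2}$. For $2j>\ell$, the whole expression is therefore negative on a punctured neighbourhood of the origin. ∎

## VI. Example

**Example 15.** Consider the integer PDS
$$\begin{aligned}
\dot x&=-(y^3-2x^6)^2(2x+y)-x^{12}y-5x^{15},\\
\dot y&=\phantom{-}(y^3-2x^6)^2(x-2y)+2x^{14}-5x^{14}y .
\end{aligned} \tag{7}$$
It has the form $\mathbf f=h^2A\mathbf x+x^{12}\mathbf g$, where
$$h=y^3-2x^6,\qquad A\mathbf x=(-2x-y,\ x-2y),\qquad\mathbf g=(-y-5x^3,\ 2x^2-5x^2y).$$
Let $\alpha=\sqrt[3]2$, $V=x^2+\alpha xy+y^2$ and $q=y-\alpha x^2$.

First, $V$ is a global strict Lyapunov function. We have $V\ge(1-\alpha^2/4)x^2\ge\frac35x^2$. Also $h=q\,(y^2+\alpha x^2y+\alpha^2x^4)$, and the second factor is at least $\frac34\alpha^2x^4\ge x^4$. So $h^2\ge x^8q^2$. Direct computation gives
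$$\begin{aligned}
L_AV&=\alpha(x^2-y^2)-4V\le-x^2-y^2,\\
L_{\mathbf g}V&=-2xq+(4x^2y-\alpha y^2)-10x^2V\le-2xq-2x^4,
\end{aligned}$$
where we used $4x^2y-\alpha y^2\le4x^4$. Combining these estimates,
$$L_{\mathbf f}V\le-h^2y^2-x^{10}(q+x^3)^2-x^{16},$$
which is negative away from the origin.

Second, let $W$ be any analytic weak Lyapunov function of (7), with lowest form $U$ of even degree $d$. The lowest form of $\mathbf f$ is $y^6A\mathbf x$, so $L_AU\le0$. If $U(1,0)$ were zero, then $U$ would vanish on the forward orbit of $(1,0)$ under $A\mathbf x$. That orbit is a spiral meeting every ray, so $U$ would be zero. Hence $\partial_xU(1,0)=d\,U(1,0)>0$.

On the parabola $y=\alpha x^2$ we have $h=0$, and
$$L_{\mathbf f}W=x^{d+13}\big(2\,\partial_yU(1,0)-\alpha\,\partial_xU(1,0)+O(x)\big).$$
This must be non-positive for both signs of $x$, and $d+13$ is odd. Therefore
$$\frac{2\,\partial_yU(1,0)}{\partial_xU(1,0)}=\sqrt[3]2 .$$

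So the template $x^2+axy+y^2$ is an RLF of (7) exactly when $a=\sqrt[3]2$. No polynomial with rational coefficients is an RLF of (7) on any neighbourhood of the origin.

## VII. Conclusions and Future Work

Up to linear isomorphism, the quadratic RLFs of an integer PDS obey no constraints beyond the evident ones: they form a convex $\mathbb Q$-semi-algebraic cone with a bounded base. Any real number field can be forced on the coefficients of all polynomial RLFs of such a system, already in the plane. Hence a complete synthesis method must be able to return irrational coefficients, as the quantifier elimination method of [1] does.

Three questions remain open. We do not know whether Theorem 10(a) holds without a bound on the degree, or whether Theorem 13 has a planar version. We also do not know the least degree of a planar integer PDS that has a polynomial RLF but none over $\mathbb Q$. Example 15 shows that it is at most 15.
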